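# Sharp Lower Bounds on the Asymptotic Variance of Asymmetric Multilevel Splitting

Claude

*Autonomous unpublished manuscript*

## Abstract

Multilevel splitting estimates a small probability $Z$ with $N$ interacting particles. When all particles move with the same kernel, $N$ times the relative variance is asymptotically at least $\log(1/Z)$. In Du's asymmetric Sequential Monte Carlo, the survivors and the resampled particles use different kernels. We determine, for fixed levels, how much this can gain.

For any compatible pair of kernels, and any unbiased choice of parents satisfying a fourth moment bound, the asymptotic relative variance is at least $(1-Z^3)/3$. The constant is sharp, so the logarithm can disappear. With motionless survivors, antithetic moves built from the quantiles of the score, and ordered stratified selection, the relative mean squared error is at most $(1/3+\varepsilon)/N$ for all small $Z$ and all even $N$ above a threshold that does not depend on $Z$. Under multinomial selection, the optimal asymptotic variance is $\frac13\log(1/Z)+O(1)$.

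For general $[0,1]$-valued potentials with means in $[g,1)$ and multinomial selection, no kernel for the resampled particles improves on independent draws by more than a factor $(2+g^{-1/2})^2$. The best factor tends to $4$ for nearly constant potentials.

## 1 Introduction

Sequential Monte Carlo (SMC) methods approximate a flow of measures by a particle system that alternates selection and mutation [DM04]. In rare-event simulation, selection kills the particles that fail to pass a level, and the product of the survival fractions estimates the probability $Z$ of passing all levels. This method is called multilevel splitting or subset simulation [AB01, CDMFG12].

Its usual benchmark is the idealized algorithm, in which each new particle is an independent draw from the current target. If the successive survival probabilities are $g_0,\dots,g_{n-1}$, the asymptotic relative variance is then

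$$\sigma^2_{\rm id}:=\sum_{p=0}^{n-1}\frac{1-g_p}{g_p}\ \ge\ \log(1/Z).$$

The value $\log(1/Z)$ is approached on fine grids. It also governs the idealized last particle algorithm [GHML11] and the error bars of nested sampling [Ski06].

In the standard settings this benchmark is a lower bound. For fixed and adaptive levels, see [CDMFG12, Proposition 3] and [CG16, Corollary 3.3]. For Adaptive Multilevel Splitting of diffusions, see [CDGR19, Corollary 2.10], where equality is obtained with the committor function. A variance lower bound for weighted ensemble methods is given in [WAS20], and recent upper bounds for SMC samplers are in [LFCV26].

Du [Du] studies a scheme in which the survivors move with a kernel $\dot M$ and the resampled particles with another kernel $\mathring M$. The aim is to save computation, typically by taking $\dot M$ to be the identity. That paper proves a central limit theorem, constructs variance estimators, and leaves better resampling rules for future work. We ask how small the variance can become once the kernels and the resampling rule are both optimized.

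Asymmetry matters here because a parent that stays in place can be negatively correlated with its own offspring. Antithetic variables go back to [HM56], and antithetic Markov moves include ordered overrelaxation [Nea98]. In particle filters, [BO16] couples siblings antithetically. The variance formulas of methods that keep entire Markov chains [AB01, DC22] also leave room for negative correlation. In the scheme considered here, the mutations remain conditionally independent.

Our other ingredient is ordered stratified resampling [Kit96], which is known to remove the selection noise asymptotically under suitable conditions [GCW19, Web19]. Neither ingredient alone removes the factor $\log(1/Z)$, but together they do.

### 1.1 Main results

Let $Z^N$ be the estimator and put $\sigma^2:=\liminf_{N\to\infty}N\,\mathrm{Var}(Z^N/Z)$. A selection rule is *admissible* if it is unbiased and satisfies the fourth moment bound of Definition 2.1. Multinomial, residual and stratified selection are admissible.

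**Theorem 1.1.** *Consider any asymmetric SMC model with indicator potentials, as in Section 2.1.*

(i) *Under any admissible selection rule, $\sigma^2\ge\frac13(1-Z^3)$.*

(ii) *Under multinomial selection, $\sigma^2\ge\frac13\log(1/Z)+\frac29(1-Z^3)$.*

(iii) *If $\dot M_p=\mathring M_p$ for all $p$, then $\sigma^2\ge\log(1/Z)$ under any admissible selection rule.*

Part (iii) is the classical bound, stated for general selection rules to allow comparison. The next result shows that both constants $1/3$ are optimal.

**Theorem 1.2.** *Let $\eta$ be a probability measure on a Polish space, let $\xi$ be a score whose law under $\eta$ has no atoms, and let $Z=\eta(\xi>\xi^\star)>0$. Suppose that the survivors do not move.*

(i) *For every $\varepsilon>0$ there are $Z_0>0$, $N_0$ and $C$, depending only on $\varepsilon$, with the following property. If $Z<Z_0$, there are at most $C+\log_2(1/Z)$ levels and reversible kernels $\mathring M_p$ for which ordered stratified selection gives*

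$$\mathbf E\big[(Z^N/Z-1)^2\big]\le\frac{1/3+\varepsilon}{N}\qquad\text{for every even }N\ge N_0.$$

(ii) *If $Z$ is small enough, there are levels and reversible kernels $\mathring M_p$ for which multinomial selection gives $\sigma^2\le\frac13\log(1/Z)+0.43$.*

The kernels in Theorem 1.2 use the quantiles of $\xi$. They are extremal examples, and we do not propose them as practical algorithms.

Both theorems follow from Proposition 2.1 and Theorems 3.1–3.3. General potentials are treated in Theorem 3.4. The proofs are in the appendices.

### 1.2 Notation

- We write $\mu(\varphi)=\int\varphi\,d\mu$ and $M\varphi(x)=\int M(x,dy)\varphi(y)$.
- For a random variable, $\|\cdot\|_q$ is the $\mathbb L^q$ norm. For a function, $\|\cdot\|_\infty$ is the supremum norm, and $\|\cdot\|$ is the norm of the $L^2$ space under discussion.
- A *rounding* of $x\in\mathbf R$ is a random variable with values in $\{\lfloor x\rfloor,\lceil x\rceil\}$ and mean $x$. Its absolute value has mean $|x|$.

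## 2 SMC framework

### 2.1 Setting

Let $E_0,\dots,E_n$ be Polish spaces with probability measures $\eta_p$ and, for $p<n$, potentials $G_p:E_p\to[0,1]$. Set

$$g_p:=\eta_p(G_p)>0,\qquad r_p:=\frac{1-g_p}{g_p},\qquad \hat\eta_p:=\frac{G_p\,\eta_p}{g_p},\qquad Z:=\prod_{p<n}g_p.$$

As in [Du], the two mutation kernels are assumed compatible:

$$\hat\eta_p\dot M_{p+1}=\hat\eta_p\mathring M_{p+1}=\eta_{p+1}.$$

No mixing or reversibility is assumed.

Our examples use the *interval model*. It is given by levels $1=z_0>\dots>z_n=Z$, with $\eta_p$ uniform on $(0,z_p)$, $G_p=\mathbf 1_{(0,z_{p+1})}$ and $\dot M_p=\mathrm{Id}$.

Every problem in Theorem 1.2 reduces to this model. The variable $U(x):=\eta(\xi>\xi(x))$ is uniform under $\eta$, and the sets $\{U<z\}$ are almost surely upper level sets of $\xi$. A reversible kernel on $(0,z)$ lifts to a reversible kernel on $\{U<z\}$: move $U$, then draw the new point from $\eta$ conditionally on the new value of $U$. The $U$-coordinates of the particles then follow the interval model.

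### 2.2 Interacting particle system

The initial particles $X_0^1,\dots,X_0^N$ are i.i.d. with law $\eta_0$. At step $p$, particle $i$ survives with probability $G_p(X_p^i)$, and then moves with $\dot M_{p+1}$. Each killed particle is assigned a parent and is redrawn from $\mathring M_{p+1}$ started at that parent. The moves are conditionally independent. With $\eta_p^N$ the empirical measure at step $p$, the estimator is

$$Z^N:=\prod_{p<n}g_p^N,\qquad g_p^N:=\eta_p^N(G_p).$$

Under *multinomial selection*, which is the rule in [Du], parents are drawn independently with probabilities proportional to $G_p$. If $g_p^N=0$, then $Z^N=0$. To keep all variables defined, we then draw the next generation i.i.d. from $\eta_{p+1}$.

For indicator potentials we allow other rules. Let $S_p$ be the number of survivors, $K_p:=N-S_p$, and $\hat\eta_p^N$ the empirical measure of the survivors. Write $A_p^i$ for the parent of a killed particle $i$.

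**Definition 2.1.** *A rule that chooses the parents among the survivors is admissible if there is $C_{\rm sel}$ such that, for all $N$, $p$ and bounded $\varphi$, on $\{S_p>0\}$ the variable*

$$\sum_{i\text{ killed}}\varphi\big(X_p^{A_p^i}\big)-K_p\,\hat\eta_p^N(\varphi)\tag{1}$$

*has, given the past, mean zero and fourth moment at most $C_{\rm sel}N^2\|\varphi\|_\infty^4$.*

Every unbiased rule that draws the parents independently is admissible.

In the interval model, *ordered stratified selection* sorts the survivors by position. The $j$-th killed particle receives the parent of rank $\lceil S_p(j-1+\zeta_j)/K_p\rceil$, where the $\zeta_j$ are independent and uniform on $(0,1)$. The number of parents chosen among the first $y$ survivors is then a rounding of $K_py/S_p$. By summation by parts, (1) is bounded in absolute value by the total variation of $\varphi$.

### 2.3 Asymptotic results

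Define functions $h_p$ on $E_p$ by

$$h_n:=1,\qquad h_p:=G_p\big(\dot M_{p+1}h_{p+1}+r_p\mathring M_{p+1}h_{p+1}\big).\tag{2}$$

Then $\eta_p(h_p)=1$. Up to normalization, $h_p$ is the function $Q_{p,n}(1)$ of [Du]. Put

$$u_p:=h_p-1,\qquad \dot u_p:=\dot M_{p+1}u_{p+1},\qquad \mathring u_p:=\mathring M_{p+1}u_{p+1},$$

$$v_p:=\eta_p(u_p^2),\qquad \dot v_p:=\hat\eta_p(\dot u_p^2),\qquad \mathring v_p:=\hat\eta_p(\mathring u_p^2).$$

Both $\dot u_p$ and $\mathring u_p$ are centered under $\hat\eta_p$. Jensen's inequality gives $\dot v_p,\mathring v_p\le v_{p+1}$.

For general potentials and multinomial selection, [Du, Theorem 2.2] states that $\sqrt N(Z^N/Z-1)$ converges to a centered Gaussian law. The McKean kernel of that paper maps $h_{p+1}$ to $1+G_p\dot u_p$, so its variance formula (6) reads

$$\sigma^2_{\rm mult}:=v_0+\sum_{p<n}\big(v_{p+1}-\eta_p(G_p^2\dot u_p^2)\big).\tag{3}$$

For indicator potentials, $\eta_p(G_p^2\dot u_p^2)=g_p\dot v_p$. In that case we also define the part of the variance due to initialization and mutation:

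$$\sigma^2_{\rm mut}:=v_0+\sum_{p<n}\Big(g_p(v_{p+1}-\dot v_p)+(1-g_p)(v_{p+1}-\mathring v_p)\Big)=\sigma^2_{\rm mult}-\sum_{p<n}(1-g_p)\mathring v_p.\tag{4}$$

**Proposition 2.1.** *Assume indicator potentials.*

(i) *Under any admissible rule, $\sigma^2\ge\sigma^2_{\rm mut}$.*

(ii) *Under multinomial selection, $N\,\mathrm{Var}(Z^N/Z)\to\sigma^2_{\rm mult}$.*

(iii) *In the interval model with ordered stratified selection, if every $\mathring u_p$ has bounded variation, then $N\,\mathrm{Var}(Z^N/Z)\to\sigma^2_{\rm mut}$.*

The proof is given in Section B.2.

## 3 Variance bounds

### 3.1 Lower bounds

The recursion (2) creates variance $r_p$ at each level, because $h_p$ vanishes on the killed set. On a fine grid, antithetic moves can cancel at most a fraction of about $3(1-g_p)$ of the variance already present. The two effects balance at $1/3$.

**Theorem 3.1.** *For indicator potentials,*

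$$\sigma^2_{\rm mut}\ge\frac{1-Z^3}{3},\qquad \sigma^2_{\rm mult}\ge\frac{\sigma^2_{\rm id}}3+\frac29(1-Z^3).$$

*Moreover, $\sigma^2_{\rm mut}\ge\sigma^2_{\rm id}$ if, for each $p$, one of the following holds:*

- *$\dot M_p=\mathring M_p$;*
- *$\dot M_p=\mathrm{Id}$, and $\mathring M_p$ is self-adjoint and positive on $L^2(\eta_p)$.*

The proof is given in Section B.3.

### 3.2 Relative error bounded uniformly in the probability

Divide $(0,z)$ into $\ell$ equal cells, numbered from the left. The *$\ell$-cell reflection* sends a point of cell $j$ to a uniform point of cell $\ell+1-j$. It is reversible for the uniform law.

Fix an integer $L\ge3$ and $Z<1/L$. Choose $k\ge0$ such that $\kappa:=2^kZ\in[\frac1{2L},\frac1L)$. Put $q:=\lceil1/\kappa\rceil-1$, so that $L\le q<2L$. We use the $n=q+k$ levels

$$(z_1,\dots,z_n)=\big(q\kappa,\ (q-1)\kappa,\ \dots,\ 2\kappa,\ \kappa,\ \kappa/2,\ \dots,\ \kappa/2^k\big).$$

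The kernel $\mathring M_p$ is the reflection of $(0,z_p)$ with $\max(q+1-p,2)$ cells.

**Theorem 3.2.** *There is $C_L$, depending only on $L$, such that this interval model with ordered stratified selection satisfies*

$$\sqrt N\,\big\|Z^N/Z-1\big\|_2\le\sqrt{\tfrac13+\tfrac2L}+C_LN^{-1/4}$$

*for all $Z<1/L$ and all even $N\ge256$.*

The proof is given in Section B.4. On the arithmetic levels, (2) has an exact solution that is linear in the cell number. On the dyadic levels, the state in which exactly half of the particles survive is absorbing, and the errors made before absorption are summable.

### 3.3 Reflection on equally spaced levels

The constant $1/3$ does not depend on this special choice of levels. Take $z_p=Z^{p/n}$, and let $\mathring M_p$ be the deterministic reflection $x\mapsto z_p-x$. The functions $h_p$ are step functions, so Proposition 2.1(iii) applies.

**Theorem 3.3.** *In this interval model, $\sigma^2_{\rm mut}$ and $\sigma^2_{\rm mult}$ converge as $n\to\infty$. As $Z\to0$, their limits satisfy*

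$$\lim_{n\to\infty}\sigma^2_{\rm mut}=\frac13+o(1),\qquad \lim_{n\to\infty}\sigma^2_{\rm mult}=\frac13\log\frac1Z+\frac89-\frac23\log2+o(1).$$

The proof is given in Appendix A. Since $\frac89-\frac23\log2=0.4267\ldots$, this gives Theorem 1.2(ii).

### 3.4 General potentials

For general potentials, the natural benchmark is the value $\sigma^2_{\rm ind}$ of (3) obtained by keeping $\dot M_p$ and replacing $\mathring M_p(x,\cdot)$ with $\eta_p$.

**Theorem 3.4.** *Assume $g_p<1$ for all $p$. Put $b_p:=\|G_p\|_\infty$ and*

$$r:=\max_pr_p,\qquad\theta:=\max_p\frac{(1-g_p)b_p}{1-b_pg_p}\le1.$$

*Then*

$$\sigma_{\rm ind}\le\Big(1+\theta+\sqrt{\theta^2+r\theta}\Big)\sigma_{\rm mult}\le\Big(2+\max_p g_p^{-1/2}\Big)\sigma_{\rm mult}.$$

*For fixed $g\in(0,1)$, the best constant $C$ such that $\sigma^2_{\rm ind}\le C\sigma^2_{\rm mult}$ in all models with $\max_p\|G_p-g\|_\infty\le\varepsilon$ tends to $4$ as $\varepsilon\to0$.*

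The proof is given in Section B.5.

## 4 Discussions

### 4.1 Scope of the results

For small $Z$, the optimal asymptotic variances are as follows.

| | Multinomial selection | Best admissible selection |
|---|---|---|
| One kernel | $\log(1/Z)$ | $\log(1/Z)$ |
| Two kernels | $\frac13\log(1/Z)+O(1)$ | $\frac13+o(1)$ |

All four entries allow the kernels to depend on the problem in any way. Full knowledge of the quantiles cannot bring a symmetric scheme below $\log(1/Z)$, so the difference between the rows is due to asymmetry.

The variances are normalized by the number of particles. We make no claim about the cost of evaluating or approximating the extremal kernels. Theorem 3.1 also shows that, with motionless survivors, reversible kernels can beat the idealized algorithm only if they have some negative spectrum.

### 4.2 Other comments

**On the order of limits.** The lower bounds concern a fixed model as $N\to\infty$. They do not cover kernels or levels that depend on $N$, and in particular they do not cover the last particle algorithm. Theorem 3.2 is non-asymptotic, and its proof uses the parity of $N$.

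**On the remaining constants.** For small $Z$, the optimal multinomial variance minus $\frac13\log(1/Z)$ lies between $0.22$ and $0.43$. We have not determined this difference more precisely. For general potentials with all $g_p$ close to $1$, the best factor in Theorem 3.4 lies asymptotically between $4$ and $9$, and its value is also open.

# Appendices

## A Legendre expansion of the reflection model

This section proves Theorem 3.3. Put $T:=\log(1/Z)$ and $\tau:=T/n$. The kernels are deterministic, so $\dot v_p=\mathring v_p=v_{p+1}$ and

$$\sigma^2_{\rm mut}=v_0,\qquad\sigma^2_{\rm mult}=v_0+(1-e^{-\tau})\sum_{p=1}^nv_p.\tag{5}$$

### A.1 The limit semigroup

On $L^2(0,1)$, define

$$R\varphi(y):=\varphi(1-y),\qquad\Theta_\tau\varphi(y):=\varphi(e^\tau y)\mathbf 1_{y<e^{-\tau}}.$$

The family $(\Theta_\tau)$ is a strongly continuous semigroup with $\|\Theta_\tau\|=e^{-\tau/2}$. Let $\mathcal L$ be its generator. Since $R$ is bounded, $\mathcal G:=\mathcal L+R$ is also a generator.

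By (2), the rescaled function $y\mapsto h_p(z_py)$ equals $F(\tau)^{n-p}1$, where

$$F(\tau):=\Theta_\tau\big(I+(e^\tau-1)R\big).$$

We have $F(0)=I$ and $\|F(\tau)\|\le e^{\tau/2}$, and $(F(\tau)\varphi-\varphi)/\tau\to\mathcal G\varphi$ on the domain of $\mathcal G$. Under these conditions, Chernoff's product formula [EN00, Section III.5] states that $F(\tau)^j\to e^{s\mathcal G}$ strongly whenever $\tau\to0$ and $j\tau\to s$. In particular, $\|e^{s\mathcal G}\|\le e^{s/2}$.

Put $H(s):=e^{s\mathcal G}1$ and $V(s):=\|H(s)\|^2-1$. By (5) and dominated convergence,

$$\sigma^2_{\rm mut}\to V(T),\qquad\sigma^2_{\rm mult}\to V(T)+\int_0^TV(s)\,ds.\tag{6}$$

### A.2 Solving the triangular system

Let $P_k$ be the Legendre polynomials on $(0,1)$, normalized by $P_k(1)=1$. They satisfy $\|P_k\|^2=1/(2k+1)$ and $RP_k=(-1)^kP_k$. We use the classical identity

$$(yP_k)'=(k+1)P_k+\sum_{j<k}(2j+1)P_j,$$

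which also underlies the scaled Legendre system of [GDE+20]. To check it, compare leading coefficients, and note that integration by parts gives $\int_0^1(yP_k)'P_j=1$ for $j<k$.

The adjoint of $\Theta_\tau$ is $\psi\mapsto e^{-\tau}\psi(e^{-\tau}\cdot)$. Hence $\mathcal G^*P_k=-(yP_k)'+(-1)^kP_k$. The coefficients $c_k(s):=\int_0^1H(s)P_k$ therefore solve

$$c_k'=-a_kc_k-\sum_{j<k}(2j+1)c_j,\qquad a_k:=k+1-(-1)^k,\tag{7}$$

with $c_k(0)=\mathbf 1_{k=0}$. In particular,

$$c_0=1,\qquad c_1(s)=-\frac{1-e^{-3s}}3,\qquad V=\sum_{k\ge1}(2k+1)c_k^2.$$

Let $\hat c_k(z)$ be the Laplace transform of $c_k$, and put $B_k:=\sum_{j<k}(2j+1)\hat c_j$. Note that $a_{k-1}+a_k=2k+1$. For $k\ge1$, (7) gives

$$\hat c_k=-\frac{B_k}{z+a_k},\qquad B_{k+1}=B_k\,\frac{z-a_{k-1}}{z+a_k}.$$

Since $B_1=1/z$ and $a_0=0$, we obtain for $k\ge2$

$$\hat c_k(z)=-\frac1{(z+a_{k-1})(z+a_k)}\prod_{j=1}^{k-2}\frac{z-a_j}{z+a_j}.$$

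All the poles are negative, and the product has modulus one on the imaginary axis. Plancherel's theorem yields

$$(2k+1)\int_0^\infty c_k^2=\frac{2k+1}{2\pi}\int_{\mathbf R}\frac{d\omega}{(\omega^2+a_{k-1}^2)(\omega^2+a_k^2)}=\frac1{2a_{k-1}a_k}.$$

Now $a_{2j}=2j$ and $a_{2j+1}=2j+3$. Summing over $k\ge2$ gives

$$\int_0^\infty\sum_{k\ge2}(2k+1)c_k^2=\frac12\sum_{j\ge1}\Big(\frac1{2j(2j+1)}+\frac1{2j(2j+3)}\Big)=\frac{13}{18}-\frac23\log2,\tag{8}$$

because the two series equal $1-\log2$ and $\frac13(\frac43-\log2)$.

### A.3 Conclusion

Let $H_\infty(y):=2(1-y)$. Its coefficients $(1,-\frac13,0,0,\dots)$ form a stationary solution of the triangular system (7), so the semigroup fixes $H_\infty$.

By (8) and the formula for $c_1$, the function $s\mapsto\|H(s)-H_\infty\|^2$ is integrable. The growth bound on the semigroup then gives

$$\|H(T)-H_\infty\|^2\le e\int_{T-1}^T\|H(s)-H_\infty\|^2\,ds\xrightarrow[T\to\infty]{}0.$$

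Hence $V(T)\to\|H_\infty\|^2-1=\frac13$. Finally, $\int_0^T3c_1^2=\frac T3-\frac16+o(1)$. Inserting these values and (8) into (6) proves Theorem 3.3. $\square$

## B Proofs

### B.1 Martingales

Assume indicator potentials and an admissible rule. In this section, $C$ depends only on $n$, $C_{\rm sel}$ and a lower bound for $\min_pg_p$. We adapt the decomposition (31) of [Du], separating selection from mutation.

For bounded $\varphi$, on $\{S_p>0\}$,

$$\eta_{p+1}^N(\varphi)=m_p(\varphi)+s_p(\varphi)+g_p^N\hat\eta_p^N(\dot M_{p+1}\varphi)+(1-g_p^N)\hat\eta_p^N(\mathring M_{p+1}\varphi).\tag{9}$$

Here $Ns_p(\varphi)$ is the variable (1) for the function $\mathring M_{p+1}\varphi$. The term $m_p(\varphi)$ is $\eta^N_{p+1}(\varphi)$ minus its conditional mean given the past and the parents. We set both to zero on $\{S_p=0\}$. By admissibility and conditional independence, their $\mathbb L^4$ norms are at most $C\|\varphi\|_\infty/\sqrt N$.

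**Lemma B.1.** *For all $p\le n$, $\ \|\eta_p^N(\varphi)-\eta_p(\varphi)\|_4\le C\|\varphi\|_\infty/\sqrt N$.*

*Proof.* The bound holds for $p=0$. Assume it at step $p$. If $\hat\eta_p(\psi)=0$, then on $\{S_p>0\}$

$$g_p\hat\eta_p^N(\psi)=\eta_p^N(G_p\psi)+(g_p-g_p^N)\hat\eta_p^N(\psi).$$

It follows that $\|\hat\eta_p^N(\psi)\mathbf 1_{S_p>0}\|_4\le C\|\psi\|_\infty/\sqrt N$. When $\eta_{p+1}(\varphi)=0$, this bounds the last two terms of (9). On $\{S_p=0\}$ the next generation is i.i.d., and the bound is immediate. $\square$

Put $W_p:=\prod_{j<p}g_j^N/g_j\in[0,1/Z]$, and abbreviate $m_p:=m_p(u_{p+1})$ and $s_p:=s_p(u_{p+1})$.

**Lemma B.2.** *We have*

$$\frac{Z^N}Z-1=\eta_0^N(u_0)+\sum_{p<n}W_{p+1}(s_p+m_p)+\rho,\qquad\|\rho\|_2\le\frac CN.\tag{10}$$

*Proof.* Let $Y_p:=W_p\eta_p^N(h_p)$, so that $Y_0=1+\eta_0^N(u_0)$ and $Y_n=Z^N/Z$. By (2), on $\{S_p>0\}$,

$$Y_p=W_{p+1}\big(1+g_p\hat\eta_p^N(\dot u_p)+(1-g_p)\hat\eta_p^N(\mathring u_p)\big).$$

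Comparing with (9) for $\varphi=u_{p+1}$ gives

$$Y_{p+1}-Y_p=W_{p+1}(s_p+m_p)+\frac{W_p}{g_p}\,(g_p^N-g_p)\;\eta_p^N\big(G_p(\dot u_p-\mathring u_p)\big).$$

On $\{S_p=0\}$ both sides vanish. The function $G_p(\dot u_p-\mathring u_p)$ is bounded by $C$ and centered under $\eta_p$. By Lemma B.1 and the Cauchy–Schwarz inequality, the last term has $\mathbb L^2$ norm at most $C/N$. $\square$

### B.2 Proof of Proposition 2.1

The variables $\eta_0^N(u_0),W_1s_0,W_1m_0,W_2s_1,\dots$ are martingale differences, each of order $N^{-1/2}$ in $\mathbb L^2$. By (10),

$$N\,\mathrm{Var}(Z^N/Z)=v_0+\sum_{p<n}N\mathbf E[W_{p+1}^2m_p^2]+\sum_{p<n}N\mathbf E[W_{p+1}^2s_p^2]+o(1).\tag{11}$$

On $\{S_p>0\}$, given the past and the parents, the conditional mean of $Nm_p^2$ is

$$\frac1N\sum_{i\text{ survivor}}\big(\dot M_{p+1}(u_{p+1}^2)-\dot u_p^2\big)(X_p^i)+\frac1N\sum_{i\text{ killed}}\big(\mathring M_{p+1}(u_{p+1}^2)-\mathring u_p^2\big)\big(X_p^{A_p^i}\big).$$

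This quantity is bounded. By Lemma B.1 and admissibility, it converges in probability to $g_p(v_{p+1}-\dot v_p)+(1-g_p)(v_{p+1}-\mathring v_p)$. Also, $W_{p+1}$ is bounded and tends to $1$ in probability. So $v_0$ plus the first sum in (11) converges to $\sigma^2_{\rm mut}$. The second sum is nonnegative, which proves (i).

Under multinomial selection, the conditional mean of $Ns_p^2$ is $1-g_p^N$ times the variance of $\mathring u_p$ under $\hat\eta_p^N$. It is bounded and tends in probability to $(1-g_p)\mathring v_p$, which proves (ii).

In case (iii), $N|s_p|$ is at most the total variation of $\mathring u_p$, so the second sum tends to zero. $\square$

### B.3 Proof of Theorem 3.1

We have $h_p=G_p(1/g_p+\dot u_p+r_p\mathring u_p)$. Using $G_p^2=G_p$ and $g_pr_p=1-g_p$, we get

$$v_p=r_p+g_p\,\hat\eta_p\big((\dot u_p+r_p\mathring u_p)^2\big)=r_p+g_p\dot v_p+(1-g_p)\big(2\hat\eta_p(\dot u_p\mathring u_p)+r_p\mathring v_p\big).\tag{12}$$

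Put $d_p:=g_p(v_{p+1}-\dot v_p)\ge0$. By Cauchy–Schwarz, $\hat\eta_p(\dot u_p\mathring u_p)\ge-v_{p+1}$. Therefore

$$v_p+d_p\ge r_p+(3g_p-2)v_{p+1}.\tag{13}$$

*First bound.* By (12), we also have $v_p+d_p\ge r_p$. Set

$$\lambda_p:=\max(3g_p-2,0)\le1,\qquad w_p:=v_p+\sum_{p\le j<n}d_j.$$

Then $w_p\ge r_p+\lambda_pw_{p+1}$ and $w_n=0$. Since $3r_p\ge3(1-g_p)\ge1-\lambda_p$,

$$1-3w_p\le\lambda_p(1-3w_{p+1}).$$

Now $\lambda_p\le g_p^3$, because $g^3-3g+2=(1-g)^2(g+2)$. Iterating gives $1-3w_0\le\prod_p\lambda_p\le Z^3$. By (4),

$$\sigma^2_{\rm mut}\ge w_0\ge\frac{1-Z^3}3.$$

*Second bound.* Formula (3) reads $\sigma^2_{\rm mult}=w_0+\sum_p(1-g_p)v_{p+1}$. Subtract $v_{p+1}$ from both sides of (13) and sum over $p$:

$$w_0\ge\sigma^2_{\rm id}-3\sum_p(1-g_p)v_{p+1}=\sigma^2_{\rm id}-3(\sigma^2_{\rm mult}-w_0).$$

Thus $3\sigma^2_{\rm mult}\ge\sigma^2_{\rm id}+2w_0$, and the bound on $w_0$ concludes.

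*Last assertion.* Since $v_n=0$, we have $\sigma^2_{\rm mult}=\sum_{p<n}(v_p-g_p\dot v_p)$. By (4) and (12),

$$\sigma^2_{\rm mut}=\sigma^2_{\rm id}+\sum_{p<n}(1-g_p)\big(2\hat\eta_p(\dot u_p\mathring u_p)+(r_p-1)\mathring v_p\big).$$

In both listed cases, $\hat\eta_p(\dot u_p\mathring u_p)\ge\mathring v_p$. In the first case this is an equality. In the second, it follows from $M\ge M^2$ for a positive self-adjoint contraction $M$. Each term of the sum is therefore nonnegative. $\square$

### B.4 Proof of Theorem 3.2

We have $Z^N/Z=W_n$. We bound $W_q-1$ and $W_n-W_q$ separately.

**Step 1: the arithmetic levels.** Consider the model stopped at level $q$, so that $h_q=1$. For $1\le p\le q-1$, the interval $(0,z_p)$ consists of $\ell=q+1-p$ cells of width $\kappa$. We claim that

$$h_p=\frac{2(\ell-j)}{\ell-1}\quad\text{on cell }j.\tag{14}$$

For $\ell=2$ this follows directly from (2). If (14) holds for $\ell$, then $\mathring M_ph_p=2-h_p$. At the level with $\ell+1$ cells we have $r_{p-1}=1/\ell$, and so

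$$h_{p-1}=h_p+\frac{2-h_p}\ell=\frac{2(\ell+1-j)}\ell\quad\text{on cell }j\le\ell.$$

Also $h_{p-1}=0$ on cell $\ell+1$. This proves the claim.

It follows that $v_1=\frac{q+1}{3(q-1)}$ and $\mathring u_0=-u_1$. Since $r_0\le1/q\le1/L$, formula (12) gives

$$v_0=r_0+g_0(1-r_0)^2v_1\le\frac1L+\frac13+\frac2{3(L-1)}\le\frac13+\frac2L.$$

Each $u_{p+1}$ is constant on cells, so $m_p=0$. Each $\mathring u_p$ has total variation at most $2$, so $|s_p|\le2/N$. The stopped model has fewer than $2L$ levels, and all its $g_p$ are at least $1/2$. Lemmas B.1 and B.2 therefore give

$$\|W_q-1\|_2\le\sqrt{\frac{v_0}N}+\frac{C_L}N,\qquad\|W_q-W_{q-1}\|_2\le\frac{C_L}{\sqrt N}.\tag{15}$$

**Step 2: positions within cells.** For $p\ge1$, partition $(0,z_p)$ into the cells of $\mathring M_p$. For $p=0$, use the cells of $\mathring M_1$ together with $(z_1,1)$. Let $\mathcal H_p$ be the $\sigma$-field generated by the cell labels of all particles up to step $p$.

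Given $\mathcal H_p$, the particles $X_p^i$ are independent and uniform on their cells. This is clear for $p=0$, and after an extinction. For the induction step, note that $(0,z_{p+1})$ is a union of cells of level $p$, and that the next partition refines these cells. Once their finer labels are revealed, the survivors are independent and uniform on the finer cells.

The sorting lists the cells consecutively. Hence the cell of each parent depends only on those labels and on the variables $\zeta_j$. Each offspring is then drawn independently and uniformly in the reflected cell, which completes the induction.

**Step 3: the dyadic levels.** For $q-1\le p\le n-1$ we have $g_p=1/2$. Put

$$D_p:=S_p-\frac N2,\qquad\Delta_p:=W_{p+1}-W_p=\frac{2W_pD_p}N.$$

Since $N$ is even, $D_p$ is an integer.

Let $q-1\le p\le n-2$ and $S_p>0$. By Step 2, given $\mathcal H_p$, the number $Y$ of survivors in the left half of $(0,z_{p+1})$ is binomial with parameters $(S_p,\frac12)$. Given $Y$ as well, the number $J$ of parents chosen in that half is a rounding of $K_pY/S_p$.

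The reflection exchanges the two halves, so $S_{p+1}=Y+K_p-J$. Thus $D_{p+1}$ is a rounding of

$$Y+K_p-\frac{K_pY}{S_p}-\frac N2=\beta D_p,\qquad\text{where }\beta:=\frac{2Y}{S_p}-1\in[-1,1].$$

As $D_p$ is an integer, $|D_{p+1}|\le|D_p|$. Since $\mathbf E[\beta^2\mid\mathcal H_p]=1/S_p$,

$$\mathbf E[D_{p+1}^2\mid\mathcal H_p]\le|D_p|\,\mathbf E\big[|D_{p+1}|\mid\mathcal H_p\big]=D_p^2\,\mathbf E\big[|\beta|\mid\mathcal H_p\big]\le D_p^2S_p^{-1/2}.$$

The variable $W_{p+1}=2W_pS_p/N$ is $\mathcal H_p$-measurable. Hence

$$\mathbf E[\Delta_{p+1}^2\mid\mathcal H_p]\le\frac{4S_p^{3/2}}{N^2}\,\Delta_p^2\le\frac4{\sqrt N}\,\Delta_p^2.$$

This also holds on $\{S_p=0\}$, where $\Delta_{p+1}=0$.

For $N\ge256$ we have $2N^{-1/4}\le\frac12$, and therefore

$$\|W_n-W_q\|_2\le\sum_{j\ge1}(2N^{-1/4})^j\,\|\Delta_{q-1}\|_2\le4N^{-1/4}\|W_q-W_{q-1}\|_2.$$

Together with (15), this proves the theorem. $\square$

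### B.5 Proof of Theorem 3.4

Define operators from $L^2(\eta_{p+1})$ to $L^2(\eta_p)$ by

$$\dot Q_p\varphi:=G_p\dot M_{p+1}\varphi,\qquad\mathring Q_p\varphi:=G_p\mathring M_{p+1}\varphi.$$

By Jensen's inequality, both have squared norm at most $b_pg_p$. For a sequence $\varphi=(\varphi_p)_{p\le n}$ with $\varphi_n=0$, put

$$e_p(\varphi):=\|\varphi_{p+1}\|^2-\|\dot Q_p\varphi_{p+1}\|^2\ge(1-b_pg_p)\|\varphi_{p+1}\|^2,$$

$$\|\varphi\|_*^2:=\|\varphi_0\|^2+\sum_{p<n}e_p(\varphi)=\sum_{p<n}\big(\|\varphi_p\|^2-\|\dot Q_p\varphi_{p+1}\|^2\big).$$

This is a Hilbert norm, and (3) says that $\sigma_{\rm mult}=\|u\|_*$. The norm does not involve $\mathring M$, so $\sigma_{\rm ind}=\|u'\|_*$, where $u'$ is the sequence associated with independent draws. By (2),

$$u_p=\frac{G_p}{g_p}-1+\dot Q_pu_{p+1}+r_p\mathring Q_pu_{p+1},\qquad u_p'=\frac{G_p}{g_p}-1+\dot Q_pu'_{p+1}.$$

The difference $\delta:=u-u'$ satisfies $\delta_p=\dot Q_p\delta_{p+1}+r_p\mathring Q_pu_{p+1}$. Since $r_pb_pg_p/(1-b_pg_p)\le\theta$,

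$$\begin{aligned}\|\delta\|_*^2&=\sum_p\Big(2r_p\langle\dot Q_p\delta_{p+1},\mathring Q_pu_{p+1}\rangle+r_p^2\|\mathring Q_pu_{p+1}\|^2\Big)\\&\le\sum_p\Big(2\theta\sqrt{e_p(\delta)e_p(u)}+r\theta\,e_p(u)\Big)\le2\theta\|\delta\|_*\|u\|_*+r\theta\|u\|_*^2.\end{aligned}$$

Thus $\|\delta\|_*\le(\theta+\sqrt{\theta^2+r\theta})\|u\|_*$, and the triangle inequality gives the first bound. The second follows from $\theta\le1$ and $1+r=\max_pg_p^{-1}$.

Suppose now that $\max_p\|G_p-g\|_\infty\le\varepsilon$. As $\varepsilon\to0$, we have $\theta\to g/(1+g)$ and $r\to(1-g)/g$, uniformly over such models. Hence $1+\theta+\sqrt{\theta^2+r\theta}\to2$.

For the matching example, take $E_p=\{-1,1\}$, $\eta_0$ uniform, $G_p(x)=g+\varepsilon x$ and $\dot M_p=\mathrm{Id}$. Let $\mathring M_p$ be the Metropolis kernel for $\eta_p$ that proposes $-x$.

For fixed $n$, as $\varepsilon\to0$, the measure $\eta_p$ tends to the uniform law and $\mathring M_p$ tends to the sign flip. Therefore $u_p(x)/\varepsilon\to\alpha_px$, where

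$$\alpha_n=0,\qquad\alpha_p=\frac1g+\lambda\alpha_{p+1},\qquad\lambda=2g-1.$$

The same holds for $u'$ with $\lambda=g$. In each case, (3) divided by $\varepsilon^2$ tends to

$$\alpha_0^2+(1-g^2)\sum_{p=1}^n\alpha_p^2\ \sim\ \frac{n(1-g^2)}{g^2(1-\lambda)^2}\qquad(n\to\infty).$$

The two values of $1-\lambda$ are $2(1-g)$ and $1-g$. So $\sigma^2_{\rm ind}/\sigma^2_{\rm mult}\to4$ when $\varepsilon\to0$ and then $n\to\infty$. $\square$
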